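# Restarting Stochastic Steep Descent: Worst-Case Bounds for Maximum Clique

Claude

*Autonomous unpublished manuscript*

**Abstract**

Stochastic Steep Descent (SSD) is a randomized dynamics of Jagota's Hopfield-clique Network. One run returns a maximal clique of an $N$-vertex graph, and repeated runs eventually return a maximum one. We study the worst-case expected number of runs, for the linear selection rule with inhibition $\rho<-2N$ and bias $0<w_0<1$. From the all-OFF state, SSD is the random greedy algorithm. We prove that it returns a maximum clique with probability at least $(315/4)^{-N/21}=(1.2311\ldots)^{-N}$, and we construct graphs attaining this value whenever 21 divides $N$. For each maximum clique size $k$, we also determine the worst case within a factor polynomial in $N/k$. The all-ON state, which did better in experiments on random graphs, can be far worse. For fixed $k$ it needs $N^{k^2/4+O(k)}$ runs in the worst case, against $\Theta(N^{k-1})$ from the all-OFF state.

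## 1 Maximum Clique and Restarts

A *$k$-clique* of a graph $G=(V,E)$ consists of $k$ pairwise adjacent vertices. We write $N=|V|$, and $\omega(G)$ for the size of a maximum clique. MAX-CLIQUE asks for a clique of that size.

Jagota [4] attacked this problem with a Hopfield network that settles in maximal cliques. One of his most successful methods restarts a randomized dynamics, SSD, many times and keeps the best result. Every maximal clique is reachable from two initial states, $\emptyset$ and $V$. Three points in his analysis prompt the present work:

1. From $\emptyset$, he bounds the expected number of runs needed to reach size $k$ by $\binom Nk$ divided by the number of $k$-cliques [4, (15)]. He regards this as weak, because guessing $k$ vertices blindly does as well.
2. From $V$, he proves only that the success probability is positive [4, Lemma 5].
3. On his random graphs, restarts from $V$ found larger cliques than restarts from $\emptyset$. One might therefore expect the first bound to hold from $V$ too.

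For $S_0\in\{\emptyset,V\}$, let $R_{S_0}(N,k)$ be the expected number of independent runs of SSD$(S_0)$ needed to find a maximum clique, maximized over $N$-vertex graphs with $\omega(G)=k$. Table I gives our results.

**Table I.** Worst-case expected number of runs, for $k\ge2$ and the parameters of Section 2.

| Initial state | Range | Number of runs | Theorem |
|---|---|---|---|
| $\emptyset$ | worst $k$ | at most $(315/4)^{N/21}$, with equality if 21 divides $N$ | 1 |
| $\emptyset$ | all $k\le N$ | determined within a factor $(9N/k)^4$ | 2 |
| $\emptyset$ | fixed $k$ | $(1+o(1))\,(k-1)!\,\big(\frac{N}{k(k-1)}\big)^{k-1}$ | 2 |
| $V$ | $N\ge9k^2$ | between $\big(\frac N{9k^2}\big)^{\lfloor k^2/4\rfloor}$ and $\big(\frac{eN}{2k^2}\big)^{4k^2}$ | 3 |
| $V$ | fixed $k$ | $O(N^{\lfloor k^2/4\rfloor+5k/2})$ | 4 |

In particular, for every fixed $k\ge5$ and large $N$, restarting from $V$ is worse than blind guessing in the worst case.

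The closest earlier works known to us are the following. Random greedy has been studied for its typical output size [6], and for large deviations on sparse random graphs [5]. We know of no previous determination of its worst-case probability of being optimal. Paturi, Pudlák and Zane [8] carried out such an analysis for a random-order satisfiability algorithm, and Feder and Motwani [2] for binary constraint problems. Lemma 1 borrows from [8] the idea of summing over all solutions, so that non-isolated solutions compensate by their number. For simple graphs, the inequality of Lemma 2 follows from a theorem of Lee and Seo [7], which extends work of Sah, Sawhney, Stoner and Zhao [10]. We need multigraphs, and give a direct induction in the manner of Shearer [11]. As $\rho\to-\infty$, the deletions of SSD$(V)$ become Pitt's randomized vertex cover algorithm [9] on the complement graph.

Theorem 1 shows that restarted random greedy beats the $O(2^{N/3})$ bound of Tarjan and Trojanowski [12]. It also shows that no analysis of this algorithm can reach the $1.1996^NN^{O(1)}$ bound that Xiao and Nagamochi [13] obtain by branching.

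## 2 The Network and Its Stochastic Dynamics

Two distinct vertices *conflict* if they are not adjacent in $G$. Let $H$ be the graph of conflicts, and $c_S(v)$ the number of vertices of $S$ that conflict with $v$.

The network of [4] has one unit per vertex. Adjacent pairs have weight 1, conflicting pairs have weight $\rho$, and every unit has bias $w_0$. **Throughout, $\rho<-2N$ and $0<w_0<1$.** Our bounds hold for all such choices. If $S$ is the set of ON units, the input to $v$ is
$$|S\setminus\{v\}|+w_0-(1+|\rho|)\,c_S(v).$$

SSD chooses an energy-reducing switch with probability proportional to the reduction, which is the absolute value of the input. Dividing the reductions by $1+|\rho|$ gives the following *rates*.

- A unit $v\in S$ with $c_S(v)\ge1$ switches OFF at rate $c_S(v)-\eta_S$, where $\eta_S=\frac{|S|-1+w_0}{1+|\rho|}\in(0,\frac12)$.
- A unit $v\notin S$ with $c_S(v)=0$ switches ON at rate $\frac{|S|+w_0}{1+|\rho|}<\frac{|S|+1}{2N}$.

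All other rates are zero. Every run ends in a maximal clique [4].

We use two classical results (see [1]). *Turán's bound* says that a graph with average degree $d$ and independence number $\alpha$ has at most $\alpha(d+1)$ vertices. *Harris's inequality* says that $\Pr[\mathcal A\cap\mathcal B]\ge\Pr[\mathcal A]\Pr[\mathcal B]$ if both events are increasing in a family of independent real random variables.

## 3 Descent from the Empty State

From $\emptyset$, units only switch ON, and all eligible units have the same rate. Equivalently, give the vertices independent uniform times $T_v\in[0,1]$, scan them in order of time, and accept each one that conflicts with no accepted vertex.

### 3.1 Reduction to Multigraphs

Our multigraphs have no loops. Let $M$ be a multigraph with $k$ vertices and $m$ edges. Arrange these $k+m$ objects in uniformly random order, and let $\pi(M)$ be the probability that every edge comes after at least one of its ends. Then
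$$\pi(M)=\mathbb E\prod_{uv\in E(M)}\big(1-\min(T_u,T_v)\big).\tag{1}$$
Hence $\pi$ is multiplicative over disjoint unions and does not increase when edges are added. The first object must be a vertex, and it takes care of all its edges. So, with $\pi=1$ when there are no vertices,
$$\pi(M)=\frac1{k+m}\sum_{v}\pi(M-v).\tag{2}$$

Define a graph $G_M$ on $V(M)\cup E(M)$ by the following conflicts: any two edges of $M$ conflict, and every edge conflicts with its two ends. A clique containing an element of $E(M)$ has size at most $k-1$. Thus $V(M)$ is the only maximum clique, and SSD$(\emptyset)$ returns it with probability exactly $\pi(M)$.

**Lemma 1** *Let $2\le k\le N$. Among $N$-vertex graphs containing a $k$-clique, the least probability that SSD$(\emptyset)$ reaches size $k$ equals the least $\pi(M)$ among multigraphs with $k$ vertices and $N-k$ edges. This value is $1/R_\emptyset(N,k)$.*

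**Proof:** Let $\pi^*$ be the least $\pi(M)$. It is attained by a graph $G_M$, which has $\omega(G_M)=k$. It remains to show that no graph does worse.

Let $C$ be a $k$-clique of $G$. For $v\notin C$, define the event $\mathcal E_v$ as follows.

- If $c_C(v)=0$: the vertex $v$ comes after all of $C$.
- If $c_C(v)\ge1$: the vertex $v$ comes after some vertex of $C$ that conflicts with it.

The first $k$ accepted vertices form $C$ if and only if every $\mathcal E_v$ holds. Let $\mathcal A_C$ be the intersection of the $\mathcal E_v$ with $c_C(v)\le1$, and $\mathcal B_C$ the intersection of the others. Both events are increasing in the variables $T_v$ for $v\notin C$ and $-T_u$ for $u\in C$. By Harris's inequality,
$$\Pr[\text{size }k\text{ is reached}]=\sum_C\Pr[\mathcal A_C\cap\mathcal B_C]\ge\sum_C\Pr[\mathcal A_C]\Pr[\mathcal B_C].\tag{3}$$

Regard each $v\notin C$ as an edge on the vertex set $C$. If $c_C(v)\ge2$, its ends are two vertices that conflict with it; otherwise its ends are an arbitrary pair. If every edge comes after one of its ends, then $\mathcal B_C$ holds. Hence $\Pr[\mathcal B_C]\ge\pi^*$.

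If $\mathcal A_C$ fails, then almost surely there are $u\in C$ and $v\notin C$ such that $T_v<T_u$ and $C-u+v$ is a clique. Therefore the $k$-clique minimizing $\sum_{u\in C}T_u$ satisfies $\mathcal A_C$. It follows that $\sum_C\Pr[\mathcal A_C]\ge1$, and (3) is at least $\pi^*$. $\Box$

### 3.2 The Worst Multigraphs

For integers $j,d\ge0$, let
$$L_j=\ln\Big(1+\frac j2\Big),\qquad g(d)=\frac1{d+1}\sum_{j=0}^dL_j=\frac1{d+1}\ln\frac{(d+2)!}{2^{d+1}}.$$
Extend $g$ to real $d\ge0$ by linear interpolation. For integers $d\ge1$, direct calculation gives
$$\delta(d):=g(d)-g(d-1)=\frac{\sum_{i=1}^d i\,(L_i-L_{i-1})}{d(d+1)},\qquad g(d)+d\,\delta(d)=L_d.\tag{4}$$
So $2\delta(d)$ is a weighted average of the first $d$ terms of a positive decreasing sequence. Therefore $\delta$ is positive and decreasing, and $g$ is increasing and concave.

**Lemma 2** *If $M$ has degrees $d_v$, then $\pi(M)\ge\exp\big(-\sum_vg(d_v)\big)$. Equality holds for disjoint unions of complete simple graphs.*

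**Proof:** Write $F(M)=\sum_vg(d_v)$, and use induction on the number of vertices. Let $\mu_{uv}$ be the number of edges joining $u$ and $v$, and put
$$x_v=\sum_{u:\,\mu_{uv}>0}\mu_{uv}\big(\delta(d_u)-\delta(d_v)\big).$$
By concavity and (4),
$$F(M)-F(M-v)\ \ge\ g(d_v)+\sum_{u:\,\mu_{uv}>0}\mu_{uv}\,\delta(d_u)\ =\ L_{d_v}+x_v.$$
Now apply (2), the induction hypothesis, and $e^x\ge1+x$:
$$(k+m)\,e^{F(M)}\pi(M)\ \ge\ \sum_v\Big(1+\frac{d_v}2\Big)(1+x_v)\ =\ k+m+\frac12\sum_{uv\in E(M)}(d_v-d_u)\big(\delta(d_u)-\delta(d_v)\big).$$
Every term of the last sum is nonnegative, because $\delta$ decreases. This proves the inequality.

For the complete graph $K_s$, (2) gives $\pi(K_s)=\frac2{s+1}\pi(K_{s-1})$. Hence $\pi(K_s)=2^s/(s+1)!=e^{-s\,g(s-1)}$, and multiplicativity covers disjoint unions. $\Box$

The kernel $1-\min(x,y)$ in (1) has only one positive eigenvalue, so it is antiferromagnetic in the sense of [7]. This is why, after discretization, the clique-minimization theorem of [7] covers the case of simple $M$.

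**Example.** Table II evaluates $G_M$ for $M=K_s$. The number of runs per vertex, measured by the last row, peaks at $s=6$.

**Table II.** SSD$(\emptyset)$ on $G_{K_s}$.

| $s$ | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|
| $N=s(s+1)/2$ | 3 | 6 | 10 | 15 | 21 | 28 |
| expected runs $1/\pi(K_s)$ | 3/2 | 3 | 15/2 | 45/2 | 315/4 | 315 |
| $\pi(K_s)^{-1/N}$ | 1.1447 | 1.2009 | 1.2232 | 1.2307 | **1.2311** | 1.2281 |

### 3.3 Number of Runs

**Theorem 1** *On every $N$-vertex graph, SSD$(\emptyset)$ returns a maximum clique with probability at least $(315/4)^{-N/21}$. Some graph attains this bound if 21 divides $N$. For every $N$, some graph comes within a factor 64 of it.*

**Proof:** The bound is trivial if $\omega(G)=1$. Let $\sigma=\frac1{21}\ln\frac{315}4$. The last row of Table II lists $\exp\big(g(d)/(1+d/2)\big)$ for $d=s-1$. So the concave function $g(d)-\sigma(1+d/2)$ vanishes at $d=5$ and is negative at $d=4$ and $d=6$. It is therefore nonpositive at every integer $d\ge0$.

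For a multigraph with $k$ vertices and $N-k$ edges, it follows that
$$\sum_vg(d_v)\le\sigma\sum_v\Big(1+\frac{d_v}2\Big)=\sigma N.$$
Lemmas 1 and 2 now give the bound.

For tightness, write $N=21t+j$ with $0\le j\le20$. Let $M$ consist of $t$ copies of $K_6$ and $j$ isolated vertices. Then $G_M$ has $N$ vertices and success probability $(315/4)^{-t}$. Finally, $(315/4)^{20/21}<64$. $\Box$

We next prescribe the clique size.

**Theorem 2** *Let $2\le k\le N$, $d=2(N-k)/k$ and $\mu=(N-k)/\binom k2$.*

*(a) We have*
$$\Big(\frac k{9N}\Big)^4e^{k\,g(d)}\ \le\ R_\emptyset(N,k)\ \le\ e^{k\,g(d)}.$$
*The upper bound is attained if $d$ is an integer and $d+1$ divides $k$.*

*(b) We have $R_\emptyset(N,k)\le\prod_{j=1}^{k-1}(1+\mu j/2)$, with equality if $\mu$ is an integer. For fixed $k$ and $N\to\infty$,*
$$R_\emptyset(N,k)=(1+o(1))\,(k-1)!\,\Big(\frac N{k(k-1)}\Big)^{k-1}.$$

**Proof:** By Lemma 1, we may work with multigraphs that have $k$ vertices and $N-k$ edges. Their average degree is $d$.

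(a) The upper bound follows from Lemma 2 and concavity. Disjoint copies of $K_{d+1}$ give the equality case.

For the lower bound, let $s=\lfloor d\rfloor+1$. Choose nonnegative integers $k_0,k_1$ with $k_0+k_1=k$ and $k_0(s-1)+k_1s=2(N-k)$. Then $k\,g(d)=k_0\,g(s-1)+k_1\,g(s)$.

Take $\lfloor k_0/s\rfloor$ copies of $K_s$ and $\lfloor k_1/(s+1)\rfloor$ copies of $K_{s+1}$. There remain $\ell\le2s-1$ vertices and $m'\ge\ell(s-1)/2$ edges. The part already built has $\pi\le e^{-k\,g(d)+\ell\,g(s)}$. If $\ell\le1$, place the remaining edges anywhere. The factor lost is at most $e^{g(s)}\le1+s/2\le 2N/k$.

Otherwise $\ell\ge2$ and $s\ge2$. Form $M'$ by placing the $m'$ edges independently and uniformly on pairs of the $\ell$ remaining vertices. Put $\mu'=m'/\binom\ell2\ge\frac{s-1}{\ell-1}$. By (1) and $1-x\le e^{-x}$,
$$\mathbb E\,\pi(M')\le\mathbb E\exp\Big(-\mu'\sum_{\{u,v\}}\min(T_u,T_v)\Big).$$
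If the sorted times are $t_1<\dots<t_\ell$ and $t_0=0$, the sum equals $\sum_i\binom{\ell-i+1}2(t_i-t_{i-1})$. Integrate the last gap over $[0,1]$ and the other gaps over $[0,\infty)$. This gives
$$\mathbb E\,\pi(M')\le\ell!\prod_{j=2}^\ell\frac1{\mu'\binom j2}=\frac{(2/\mu')^{\ell-1}}{(\ell-1)!}\le\Big(\frac{2e}{s-1}\Big)^{\ell-1}.$$
Fix an $M'$ that satisfies this bound. From $n!\le e\sqrt n\,(n/e)^n$ and $\ell\le2(s+1)$, we get $e^{\ell g(s)}\le e^2(s+2)^3\big(\frac{s+1}{2e}\big)^\ell$. Since $\ell-1\le2(s-1)$ and $s+2\le3N/k$, the factor lost is
$$e^{\ell g(s)}\pi(M')\le\frac e2(s+2)^4\Big(\frac{s+1}{s-1}\Big)^{\ell-1}\le\frac{e^5}2\Big(\frac{3N}k\Big)^4\le\Big(\frac{9N}k\Big)^4.$$

(b) Order $V(M)$ uniformly at random, and let $m_j$ count the edges among the last $j$ vertices. Then $\mathbb E\,m_j=\mu\binom j2$. Unrolling (2) and applying Jensen's inequality,
$$\pi(M)=k!\;\mathbb E\prod_{j=1}^k\frac1{j+m_j}\ \ge\ \prod_{j=1}^k\frac j{j+\mu\binom j2}.$$
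Equality holds when every pair is joined by $\mu$ edges. For the asymptotic formula, join every pair by at least $\lfloor\mu\rfloor$ edges. $\Box$

As $d\to\infty$, we have $e^{g(d)}\sim d/(2e)$. So when $\ln N=o(k)$ and $k=o(N)$,
$$R_\emptyset(N,k)=e^{-(2+o(1))k}\binom Nk.$$
In this range the worst-case bound of [4] can be improved by a factor $e^{(2+o(1))k}$, and by no more.

## 4 Descent from the Full State

### 4.1 Hard Graphs

From $V$, a vertex is deleted at a rate close to its number of conflicts. We construct graphs in which half of the maximum clique must survive a long period of heavy conflict.

**Construction.** Let $k\ge2$ and $N\ge9k^2$. Put $r=\lfloor k/2\rfloor$, $b=k-1-r$ and $m=\lceil N/k\rceil$. Take a set $C$ of $k$ vertices containing disjoint pairs $P_1,\dots,P_r$. Divide the other vertices into $k-1$ *blocks* $Q_1,\dots,Q_r,B_1,\dots,B_b$, each of size at least $m+1$. This is possible because $(k-1)(N/k+2)\le N-k$. The conflicts are:

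1. all pairs inside a block;
2. all pairs between $Q_i$ and $P_i$, for each $i$;
3. all pairs between $B_j$ and $C$, for each $j$.

A clique that meets some $B_j$ avoids $C$, so it has at most $k-1$ vertices. Any other clique takes at most two vertices from $P_i\cup Q_i$, and takes two only if they form $P_i$. Hence $C$ is the unique maximum clique.

The blocks $Q_i$ act as traps. Suppose that both units of $P_i$ are OFF while some unit of $Q_i$ is ON. No unit of $P_i$ can return while $Q_i$ has an ON unit. The last ON unit of $Q_i$ then has no conflict and never switches OFF, so the run fails.

**Analysis.** We compare the blocks with a continuous-time *death process* $X_t$. It starts at $m$ and jumps from $x$ to $x-1$ at rate $x(x+a)$, where $a=2k+1$. Let $\tau$ be the time at which it reaches 0.

**Lemma 3** *For every fixed $t>0$,*
$$\mathbb E\,e^{-r\int_0^tX}\le\Big(\frac{3k+1/t}m\Big)^r.\tag{5}$$
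*Moreover,*
$$\mathbb E\Big[e^{-\int_0^\tau X}\,(3k+1/\tau)^b\Big]\le\frac{2k+2}m\,(9k)^b.\tag{6}$$

**Proof:** Let $X'$ be the death process with rates $x(x+a+r)$, and let $h(x)=\prod_{i=1}^r(x+a+i)$. Consider a path on $[0,t]$ that ends at $x$. Its density under $X$, multiplied by $e^{-r\int_0^tX}$, equals its density under $X'$ multiplied by
$$\prod_{y=x+1}^m\frac{y+a}{y+a+r}=\frac{h(x)}{h(m)}.$$
So the left side of (5) is $\psi(t)^r/h(m)$, where $\psi(t)^r=\mathbb E\,h(X'_t)$. The jump rates give
$$\frac d{dt}\,\mathbb E\,h(X'_t)=-r\,\mathbb E\big[X'_t\,h(X'_t)\big].$$
Since $a+r\le3k$, we have $x\ge h(x)^{1/r}-3k$. Jensen's inequality then yields $\psi'\le-\psi(\psi-3k)$. Thus $\psi$ is nonincreasing, and $1/(\psi-3k)$ grows at rate at least 1 while $\psi>3k$. Hence $\psi(t)\le3k+1/t$. As $h(m)\ge m^r$, this proves (5).

For (6), make the same comparison with 1 in place of $r$, for paths run until they reach 0. The left side of (6) becomes
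$$\frac{a+1}{m+a+1}\;\mathbb E\,(3k+1/\tau')^b,$$
where $\tau'$ is a sum of independent exponential variables with rates $x(x+a+1)$ for $1\le x\le m$. This settles the case $b=0$.

The first $k$ of these rates are at most $k(3k+2)$. So $\tau'$ stochastically dominates $\Gamma/(k(3k+2))$, where $\Gamma$ is a sum of $k$ independent unit exponentials. For $1\le b\le(k-1)/2$,
$$\mathbb E\,\Gamma^{-b}=\frac1{(k-1)\cdots(k-b)}\le\Big(\frac2{k+1}\Big)^b.$$
The $L^b$ norm of $1/\tau'$ is therefore at most $6k$, and Minkowski's inequality gives (6). $\Box$

**Theorem 3** *For $k\ge2$ and $N\ge9k^2$,*
$$\Big(\frac N{9k^2}\Big)^{\lfloor k^2/4\rfloor}\ \le\ R_V(N,k)\ \le\ \Big(\frac{eN}{2k^2}\Big)^{4k^2}.$$

**Proof:** *Lower bound.* Run SSD$(V)$ on the constructed graph in continuous time, with the rates of Section 2. This does not change the distribution of its output.

Take independent copies of the death process: $Y_i$ for each $Q_i$, and $X_j$ for each $B_j$. Let $\tau_i$ be the time at which $Y_i$ reaches 0. Given these processes, each $u\in P_i$ has an independent alarm that rings at rate $Y_i+\sum_jX_j$ before time $\tau_i$.

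We couple this auxiliary system with the network so that two properties hold.

- *A block whose process has value $x\ge1$ has at least $x+1$ ON units.* When it has exactly $x+1$, its total OFF rate is at most $(x+1)(x+k)\le x(x+a)$. Each such switch can therefore be paired with a jump of the process. ON switches preserve the property.
- *If the alarm of an ON unit $u\in P_i$ rings, then $u$ switches OFF.* By the first property, its OFF rate before $\tau_i$ is at least $(Y_i+1)+\sum_jX_j-\frac12$. This exceeds the alarm rate, so each ring can be paired with a switch.

All leftover rate is used for unpaired transitions, so both systems keep their distributions.

If both alarms of $P_i$ ring, then $P_i$ is OFF while $Q_i$ has an ON unit, and the run fails. So the success probability is at most
$$\mathbb E\prod_{i=1}^r2\exp\Big(-\int_0^{\tau_i}\Big(Y_i+\sum_jX_j\Big)\Big).$$
Condition on the $Y_i$. For each $j$, Hölder's inequality and (5) give
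$$\mathbb E\Big[\prod_{i=1}^re^{-\int_0^{\tau_i}X_j}\ \Big|\ Y_1,\dots,Y_r\Big]\le\prod_{i=1}^r\frac{3k+1/\tau_i}m.$$
By independence and (6), the success probability is at most
$$\Big[\frac{4k+4}m\Big(\frac{9k}m\Big)^b\Big]^r\le\Big(\frac{9k^2}N\Big)^{r(b+1)}.$$
Finally, $r(b+1)=\lfloor k^2/4\rfloor$.

*Upper bound.* Let $C$ be a maximum clique of any graph with $\omega(G)=k$. Consider a state $S\supsetneq C$ of size $s$. Every vertex outside $C$ conflicts with a vertex of $C$, so no unit can switch ON.

Let $y$ count the conflicts inside $S$, and $y'$ those that meet $C$. Then $y'\le\min(y,\,k(s-k))$, and Turán's bound gives $y\ge s(s-k)/(2k)$. The total rate of $C$ is at most $y'$, and that of $S\setminus C$ is at least $y/2$. The ratio of these rates is at most $\min(2,4k^2/s)$. Hence the run deletes exactly $V\setminus C$ with probability at least
$$\prod_{s=k+1}^N\frac1{1+\min(2,4k^2/s)}\ \ge\ \exp\Big(-4k^2-4k^2\ln\frac N{2k^2}\Big).\qquad\Box$$

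**Corollary 1** *For large $N$, there is an $N$-vertex graph on which SSD$(V)$ needs at least $e^{N/100}$ expected runs to find a maximum clique, while SSD$(\emptyset)$ needs at most $N^{\sqrt N/5}$.*

**Proof:** Take $k=\lfloor\sqrt N/5\rfloor$. Then $N/(9k^2)\ge25/9>e$ and $\lfloor k^2/4\rfloor\sim N/100$. From $\emptyset$, each step picks a vertex of the maximum clique with probability at least $1/N$. $\Box$

### 4.2 Optimality of the Constant 1/4

We now show that, for fixed $k$, the exponent of the construction is optimal up to $O(k)$. The proof protects only those vertices whose deletion would close a trap.

Fix a graph with $\omega(G)=k$ and a maximum clique $C$. In this subsection, paths and components are taken in $H[S]$, whose independence number is at most $k$. Let $A$ be the adjacency matrix of $H[S]$, and $\lambda$ its largest eigenvalue. Every subgraph of $H[S]$ has average degree at most $\lambda$. Turán's bound thus gives
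$$|U|\le\alpha(H[U])\,(\lambda+1)\qquad\text{for all }U\subseteq S.\tag{7}$$

**Definition 1** *A nonempty state $S$ is **anchored** if every component of $H[S]$ meets $C$. A vertex $v$ of an anchored state is **critical** if some component of $H[S-v]$ misses $C$.*

The state $V$ is anchored, because $C$ is a maximal clique.

**Lemma 4** *The set $J$ of critical vertices of an anchored state $S$ satisfies $|J|\le2k$ and*
$$\sum_{v\in J}c_S(v)\le\big(\lfloor k^2/4\rfloor+k\big)(\lambda+1)+4k^2.$$

**Proof:** The *depth* of a vertex is its distance from $C\cap S$. For $v\in J$, let $D(v)$ be the union of the components of $H[S-v]$ that miss $C$. The only neighbor of $D(v)$ outside it is $v$. Every vertex of $D(v)$ is therefore deeper than $v$, and $v$ has a neighbor $f(v)\in D(v)$ exactly one level deeper.

Let $v\ne v'$ be critical vertices whose depths have the same parity. Suppose that $f(v)$ and $f(v')$ are equal or conflict. Then they have the same depth, and so do $v$ and $v'$. It follows that $f(v')\in D(v)$, and hence $v'\in D(v)$, which is impossible at equal depth. So $f$ maps each parity class injectively to an independent set of $H$, and $|J|\le2k$.

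Let $U_1,U_2,\dots$ be the components of $H[S\setminus J]$. Their independence numbers $\alpha_i$ sum to at most $k$. Let $b_i$ be the number of critical neighbors of $U_i$. Call $U_i$ *terminal* if $b_i\le1$, and let $\ell$ be the number of terminal components. Each $U_i$ is either inside or disjoint from each $D(v)$. We make three observations.

1. *Every $D(v)$ contains a terminal component.* Let $w$ be a deepest critical vertex of $D(v)\cup\{v\}$. Then $D(w)\subseteq D(v)$, and $D(w)$ contains no critical vertex. Its components have $w$ as their only critical neighbor.
2. *At most one critical neighbor $v$ of $U_i$ has $U_i\subseteq D(v)$.* Two such neighbors would satisfy $v'\in D(v)$ and $v\in D(v')$, so each would be deeper than the other.
3. *The other critical neighbors of $U_i$ have pairwise disjoint sets $D(v)$.* Let $v,v'$ be two of them. Each has a neighbor in $U_i$, so $v\notin D(v')$ and $v'\notin D(v)$. Suppose $x\in D(v)\cap D(v')$. Follow a path from $x$ to $C$ until it first meets $\{v,v'\}$, say at $v$. From $v$ we can reach $C$ while avoiding $v'$. This contradicts $x\in D(v')$.

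Together these give $b_i\le\ell+1$ for every $i$. The nonterminal components have total independence number at most $k-\ell$, so
$$\sum_i\alpha_ib_i\le k+\ell(k-\ell)\le k+\lfloor k^2/4\rfloor.$$
Finally, $\sum_{v\in J}c_S(v)\le\sum_ib_i|U_i|+|J|^2$, and (7) completes the proof. $\Box$

We measure progress by counting closed walks. For even $q$, let $Z(S)=\operatorname{tr}A^q$ and $\Delta_v=Z(S)-Z(S-v)$. Write $\nu_v$ for the OFF rate of $v\in S$.

**Lemma 5** *For every $k$ and $0<\varepsilon<1$, there is an even $q$ with the following property. If $|S|\ge2k$ and $J\subseteq S$ has at most $2k$ vertices, then*
$$\sum_{v\in S\setminus J}\nu_v\frac{\Delta_v}{q\,Z(S)}\ \ge\ (1-\varepsilon)^2\lambda-O(1),$$
*where the constant depends only on $k$ and $\varepsilon$.*

**Proof:** Choose an even $q\ge4$ with $4k^2(1-\varepsilon)^{q-2}\le\varepsilon$. Let $s=|S|$. By (7), $\lambda\ge s/(2k)$, so $Z(S)\ge\lambda^q\ge(s/2k)^q$.

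The number $\Delta_v$ counts the closed walks of length $q$ that visit $v$. Counting by the positions at which $v$ occurs,
$$q\,(A^q)_{vv}-\binom q2s^{q-2}\ \le\ \Delta_v\ \le\ q\,s^{q-1}.$$
Since $\nu_v\ge c_S(v)-\frac12$, $c_S(v)\le s$ and $|J|\le2k$, it follows that
$$\sum_{v\in S\setminus J}\nu_v\Delta_v\ \ge\ q\sum_{v\in S}c_S(v)(A^q)_{vv}-O(s^q).\tag{8}$$

Every real vector $x$ satisfies $\sum_vc_S(v)x_v^2\ge|x^{\mathsf T}Ax|$. Apply this to an orthonormal basis of eigenvectors of $A$, with eigenvalues $\lambda_i$. It shows that the sum on the right of (8) is at least $\sum_i|\lambda_i|^{q+1}$.

As $\sum_i\lambda_i^2\le s^2\le4k^2\lambda^2$, the eigenvalues with $|\lambda_i|<(1-\varepsilon)\lambda$ contribute at most $\varepsilon\lambda^q\le\varepsilon Z(S)$ to $Z(S)$. Hence $\sum_i|\lambda_i|^{q+1}\ge(1-\varepsilon)^2\lambda Z(S)$. Divide (8) by $qZ(S)$. $\Box$

**Theorem 4** *For fixed $k\ge2$, $R_V(N,k)=O\big(N^{\lfloor k^2/4\rfloor+5k/2}\big)$, with a constant depending only on $k$.*

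**Proof:** Put $\gamma=\lfloor k^2/4\rfloor+3k/2+1$. Choose $\varepsilon$ so that $\gamma(1-\varepsilon)^2\ge\gamma-\frac12$, and take $q$ from Lemma 5.

In an anchored state $S$, call a switch *forbidden* if it turns a unit ON or turns a critical unit OFF. All other switches lead to anchored states. The ON rates sum to at most $(|S|+1)/2$, and $|S|\le k(\lambda+1)$ by (7). With Lemma 4, the total forbidden rate $\phi$ is at most $(\gamma-1)\lambda+O(1)$. Since $\lambda\ge|S|/k-1$, Lemma 5 gives a constant $s_0=s_0(k)\ge2k$ such that
$$\frac\gamma q\sum_{v\in S\setminus J}\nu_v\frac{\Delta_v}{Z(S)}\ \ge\ \phi\qquad\text{for all anchored }S\text{ with }|S|>s_0.\tag{9}$$

Let $p(S)$ be the probability that SSD started at $S$ ends in $C$.

*Small states.* Let $S$ be anchored, with $|S|\le s_0$. If $S\not\subseteq C$, a deepest vertex has a conflict and is not critical. Its rate is at least $\frac12$, and the total rate is at most $2s_0^2$. By repeating such deletions, the run reaches a nonempty subset of $C$ with probability at least $(4s_0^2)^{-s_0}$. From there it completes $C$ with probability at least $N^{-(k-1)}$. Hence
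$$p(S)\ge\theta:=(4s_0^2)^{-s_0}N^{-(k-1)}.$$

*Large states.* We claim that $p(S)\ge\theta Z(S)^{-\gamma/q}$ for every anchored $S$ with $|S|\ge s_0$. Such a state contains a conflict, so $Z(S)\ge1$, and the case $|S|=s_0$ is already proved. For $|S|>s_0$, use induction and the inequality $(1-x)^{-\gamma/q}\ge1+\gamma x/q$ for $0\le x<1$:
$$p(S)\ \ge\ \frac{\sum_{v\in S\setminus J}\nu_v\,p(S-v)}{\sum_{v\in S\setminus J}\nu_v+\phi}\ \ge\ \theta Z(S)^{-\gamma/q}\;\frac{\sum_{v\in S\setminus J}\nu_v\big(1+\frac{\gamma\Delta_v}{qZ(S)}\big)}{\sum_{v\in S\setminus J}\nu_v+\phi}.$$
By (9), the last fraction is at least 1, which proves the claim.

Since $Z(V)\le N^q$, in either case $p(V)\ge\theta N^{-\gamma}$. The resulting exponent is $\gamma+k-1=\lfloor k^2/4\rfloor+5k/2$. $\Box$

## 5 Conclusion

We have measured how far the restart analysis of [4] can be improved when the goal is an exact maximum clique. From the empty state, the worst-case number of runs grows as $(315/4)^{N/21}$, and extremal graphs are built from copies of $K_6$. From the full state, even the blind-guessing bound fails: for fixed $k$, the exponent of $N$ lies between $\lfloor k^2/4\rfloor$ and $\lfloor k^2/4\rfloor+5k/2$.

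Two questions about SSD$(V)$ remain open. We have not determined the term of order $k$ in this exponent, nor the base of the exponential growth when $k$ is unrestricted.
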